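# SHARP RATES AND EXACT ASYMPTOTICS FOR THE LATTICE QUANTIZATION ERROR OF REDUNDANT REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let the frame coefficients of an absolutely continuous signal in $\mathbb R^d$ be rounded to a lattice $\Delta L$. Borodachov and Wang proved that, as $\Delta\to0$, the normalized error becomes uniformly distributed on a torus of some dimension $m$. We determine how fast this happens. For every frame, lattice and cell size we find, up to constant factors, the largest Wasserstein distance $W_p$, $p<\infty$, to the limit law over a class of densities with a given doubling modulus of smoothness. For $W_\infty$ and for the discrepancy over convex sets, our bounds agree up to at most a logarithm. We then identify the leading term when $p<\infty$, $m>d$, and the signal has a finite $p$-th moment and smoothness greater than $\gamma=d/(m-d)$. For badly approximable frames, $\Delta^{-\gamma}W_p$ is governed by a transport problem on the space of lattices. For uniformly random Parseval frames it has a limit law that is the same for all $L$ of covolume one.

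*Key words and phrases.* White Noise Hypothesis, finite frame, lattice quantization, Wasserstein distance, discrepancy, space of lattices.

## 1. INTRODUCTION AND MAIN RESULTS

Quantization error is commonly modelled as noise that is uniform on the cell of the quantizer. Bennett [3] justified this model for a scalar signal and a small step size. For a redundant system the model cannot be exact, because the coefficients are confined to a proper subspace [17]. At best it is a good approximation at fine resolution, and to use it at a given resolution one needs to know how good.

Let $G\ne0$ be a $d\times N$ matrix whose columns are the analysis vectors, and let $L=A\mathbb Z^N$ be a full rank lattice. Write $\tau(y,L)$ for $y$ minus the nearest point of $L$, with ties broken lexicographically. The signal $\mathbf X$ is a random vector in $\mathbb R^d$ with density $f$, and its normalized quantization error is
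$$\mathbf Z_\Delta=\Delta^{-1}\tau(G^T\mathbf X,\Delta L)=\tau(\Delta^{-1}G^T\mathbf X,L).$$
Let $E$ be the smallest subspace that is spanned by vectors of $L$ and contains the range of $G^T$, and put $m=\dim E$. Let $\nu$ be the law of $\tau(y,L)$ for $y$ uniform on the torus $E/(L\cap E)$.

After work on pairs of channels [17, 24], Borodachov and Wang [8, Theorems 1.1 and 1.2] proved that $\mathbf Z_\Delta$ converges in distribution to $\nu$. In their notation $E=V(L,G)$, and $\nu$ is the normalized Hausdorff measure on $\Lambda(L,G)$. If $m=N$, then $\nu$ is uniform on the Voronoi cell. For $L=\mathbb Z^N$ this is the asymptotic White Noise Hypothesis.

Their theorem gives no rate. We measure the distance to the limit by
$$W_p(\Delta)=\inf\big\{\|\mathbf U\|_{L^p}:\ \tau(\Delta^{-1}G^T\mathbf X+\mathbf U,L)\text{ has law }\nu\big\},\qquad 1\le p\le\infty,$$
where $\mathbf U$ takes values in $E$ and may depend on $\mathbf X$, and by
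$$D(\Delta)=\sup\big\{|\operatorname{Prob}(\mathbf Z_\Delta\in S)-\nu(S)|:\ S\subset\mathbb R^N\text{ convex and Borel}\big\}.$$
Thus $W_p$ is the Wasserstein distance on the flat torus $E/(L\cap E)$. It is also the size of the smallest signal-dependent dither that makes the limit law exact.

The closest quantitative results come from the theory of uniform distribution. For $d=1$ and $\mathbf X$ uniform on an interval, the problem concerns a linear flow on a torus. In that case Bailleul, Hayani and Untrau [2, Theorem 3.4] bound $W_1$ from above, Borda [5] bounds the error on polytopes, and optimal filling times are known [4, 14]. For Kronecker sequences, the discrete analogue, upper bounds under Diophantine conditions are due to Brown and Steinerberger [9] for $W_2$, and to Borda and Giannoni [7] for all $W_p$, with a logarithmic loss when $p=\infty$. Graham [16] found sharp logarithmic factors on the circle.

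Related topics are weighted averages of a single test function [23], the discrepancy of lattice point sets [22], qualitative criteria for dilated measures [11], and the reconstruction error at high redundancy [25]. We know of no earlier two-sided estimate of $W_p(\Delta)$ for general $G$ and $f$, and of no earlier determination of its leading term.

The rate depends on one function attached to the frame and one attached to the signal. Let the columns of $B$ be a basis of $L\cap E$, with $B=A$ if $m=N$. Write $G^T=BC^T$, where $C$ is a $d\times m$ matrix. Since $E$ is minimal, $Ck\neq0$ for all nonzero $k\in\mathbb Z^m$. Define
$$\psi(K)=\min\{|Ck|:\ k\in\mathbb Z^m,\ 0<|k|\le K\},$$
with $\psi(K)=\infty$ for $K<1$.

Put $\hat h(\xi)=\int h(x)e^{-2\pi i\xi\cdot x}dx$. Fix a smooth radial function $\chi$ that equals $1$ for $|\xi|\le\frac12$ and $0$ for $|\xi|\ge1$. Define $P_R$ by $\widehat{P_Rh}(\xi)=\chi(\xi/R)\hat h(\xi)$. A *gauge* is a positive nonincreasing function $\varepsilon$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and tends to $0$. Set
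$$\|h\|_{p,R}=\sum_Q|Q|^{1-1/p}\|h\|_{L^p(Q)},\qquad [h]_{p,\varepsilon}=\|h\|_{p,1}+\sup_{R\ge1}\frac{\|h-P_Rh\|_{p,R}}{\varepsilon(R)},$$
where $Q$ runs over the cubes of the grid of side $1/R$. For $\varepsilon(R)=\min(1,R^{-s})$ we write $[h]_{p,s}$ and speak of smoothness $s$. Examples are given in Remark 1. Finally, let
$$b_n=2^{-n}\varepsilon\big(\psi(2^n)/\Delta\big),\qquad \Theta_r(\Delta)=\|(b_n)_{n\ge0}\|_{\ell^r}.\tag{1.1}$$
By dominated convergence, $\Theta_r(\Delta)\to0$ as $\Delta\to0$.

In Theorems 1.1 and 1.2, the constants in $\lesssim$ depend only on $d,p,L,B$ and the parameters named. In particular, when $m=N$ they do not depend on $G$, except in Theorem 1.2(c).

**Theorem 1.1.** *Let $\varepsilon$ be a gauge and $1\le p\le\infty$. Put $r=\min(p,2)$ if $p<\infty$, and $r=1$ if $p=\infty$. Then for all $\Delta>0$,*
$$W_p(\Delta)\lesssim[f]_{p,\varepsilon}\,\Theta_r(\Delta),\qquad D(\Delta)\lesssim W_\infty(\Delta).$$

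**Theorem 1.2.** *Let $\varepsilon$ be a gauge and $\Delta>0$.*

*(a) If $[f]_{4,\varepsilon}<\infty$ and $|\hat f(\xi)|\ge c\,\varepsilon(|\xi|)$ for some $c>0$ and all $\xi$, then*
$$W_1(\Delta)\gtrsim\Theta_2(\Delta),\qquad D(\Delta)\gtrsim\Theta_\infty(\Delta),\tag{1.2}$$
*with constants depending also on $c$ and $[f]_{4,\varepsilon}$.*

*(b) Suppose that $\varepsilon(2R)\ge\kappa\varepsilon(R)$ for some $\kappa>0$ and all $R$. There is $M=M(d,\kappa)$ such that some density with $[f]_{\infty,\varepsilon}\le M$ satisfies (1.2), with constants depending also on $\kappa$. The density may depend on $G$ and $\Delta$.*

*(c) If in (b) also $\operatorname{rank}G=m-1$, then some density with $[f]_{\infty,\varepsilon}\le M$ satisfies $D(\Delta)\gtrsim\Theta_1(\Delta)$, with a constant depending also on $G$.*

Under the doubling condition in (b), the two theorems give
$$\sup_{[f]_{\infty,\varepsilon}\le M}W_p(\Delta)\asymp\Theta_2(\Delta)\qquad(1\le p<\infty,\ \Delta>0),$$
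with no Diophantine assumption. For instance, if $\psi(K)\asymp K^{-1/\sigma}$ and the smoothness is $s$, summing (1.1) shows that as $\Delta\to0$,
$$\Theta_r(\Delta)\asymp\begin{cases}\Delta^{\min(s,\sigma)},&s\ne\sigma,\\ \Delta^{\sigma}\big(\log\frac1\Delta\big)^{1/r},&s=\sigma.\end{cases}\tag{1.3}$$

We turn from the order of magnitude to the leading term. Assume that $\operatorname{rank}G=d<m$, and put $\gamma=d/(m-d)$. Let $J$ be an isometry from $\mathbb R^{m-d}$ onto the orthogonal complement of the range of $G^T$ in $E$. Define
$$T_\Delta(x,y)=\Delta^{-1}G^Tx+\Delta^{\gamma}Jy,\qquad \Gamma_\Delta=T_\Delta^{-1}(L\cap E).$$
Then $\Gamma_\Delta$ is a lattice in $\mathbb R^d\times\mathbb R^{m-d}$ whose covolume does not depend on $\Delta$. For any full rank lattice $\Gamma$ in this space, let
$$\Phi_p(\Gamma)=\inf\big\{\|\mathbf Y\|_{L^p}:\ (\mathbf X,\mathbf Y)\text{ is uniformly distributed modulo }\Gamma\big\}.$$
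The infimum is over random vectors $\mathbf Y$ in $\mathbb R^{m-d}$ distributed jointly with $\mathbf X$, and $\inf\emptyset=\infty$. The assumption on the signal is
$$1\le p<\infty,\qquad\mathbb E|\mathbf X|^p<\infty,\qquad[f]_{p,s}<\infty\ \text{ for some }s>\gamma.\tag{1.4}$$

**Theorem 1.3.** *Let $\operatorname{rank}G=d<m$ and assume (1.4). Suppose that $G$ is badly approximable, meaning that $\inf_{K\ge1}K^{1/\gamma}\psi(K)>0$. Then the family $\{\Gamma_\Delta:\Delta\le1\}$ is relatively compact, and*
$$\lim_{i\to\infty}\Delta_i^{-\gamma}W_p(\Delta_i)=\Phi_p(\Gamma)\qquad\text{whenever }\Delta_i\to0\text{ and }\Gamma_{\Delta_i}\to\Gamma.$$
*On the set of such limits $\Gamma$, the function $\Phi_p$ is finite, positive and continuous.*

**Theorem 1.4.** *Let $N>d$, let $L$ have covolume one, and assume (1.4) with $\gamma=d/(N-d)$. Choose $G$ uniformly among the matrices with $GG^T=I_d$, and regard $W_p(\Delta)$ as a function of $G$. Then, as $\Delta\to0$,*
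$$\Delta^{-\gamma}W_p(\Delta)\longrightarrow\Phi_p(\Gamma)\quad\text{in distribution},$$
*where $\Gamma$ has the invariant probability distribution on $\mathrm{SL}_N(\mathbb R)/\mathrm{SL}_N(\mathbb Z)$. The limit is almost surely finite and positive, it is unbounded, and its law does not depend on $L$.*

**Remark 1.** Since $\|h\|_{1,R}=\|h\|_{L^1}$ and $P_Rf\to f$ in $L^1$, every density has $[f]_{1,\varepsilon}<\infty$ for some gauge. So Theorem 1.1 attaches a rate to every case of the theorem in [8]. Moreover, $[f]_{\infty,s}<\infty$ in each of the following cases.

- The density is a Schwartz function and $s$ is arbitrary, or it is compactly supported and of Hölder class $C^s$. Here $|f-P_Rf|\lesssim R^{-s}(1+|x|)^{-d-1}$.
- The signal is uniform on a convex body $S$, and $s=1$. Here $|f-P_Rf|\lesssim(1+R\operatorname{dist}(x,\partial S))^{-d-1}$.
- The density is a multiple of $e^{-|x|}$, and $s=d+1$. Here $\hat f$ is a multiple of $(1+4\pi^2|\xi|^2)^{-s/2}$, which gives $\|P_{2^{j+1}R}f-P_{2^jR}f\|_{\infty,R}\lesssim2^{-j}R^{-s}$ for $j\ge0$.

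Theorem 1.2(a) applies to the last density. For this single signal, $W_p\asymp\Theta_2$ for all $G$, $L$, $\Delta$ and $p<\infty$.

**Remark 2.** If $\psi(K)\lesssim K^{-1/\sigma}$, then every signal has $W_1(\Delta)\gtrsim\Delta^\sigma$ and $D(\Delta)\gtrsim\Delta^\sigma$ for small $\Delta$. Indeed, $|\hat f|\ge\frac12$ near the origin, so Lemma 2.1(iii) applies with some $|k|\lesssim\Delta^{-\sigma}$. When $\operatorname{rank}G=d<m$, the pigeonhole principle gives $\psi(K)\lesssim K^{-1/\gamma}$. Hence the order $\Delta^\gamma$ in Theorems 1.3 and 1.4 cannot be beaten.

For a linear flow with $\psi(K)\gtrsim K^{-1/\sigma}$ and $\sigma<1$, Theorem 1.1 gives $W_\infty\lesssim\Delta^\sigma$. In this range it contains both a $W_1$ estimate and the filling time estimate.

**Remark 3.** We always have $\Theta_\infty\le\Theta_2\le\Theta_1\lesssim\Theta_\infty\log(2/\Theta_\infty)$. So for doubling gauges, the worst cases of $W_\infty$ and $D$ are determined up to a logarithm. They are determined up to constants when $\operatorname{rank}G=m-1$, or when $s\ne\sigma$ in (1.3). We do not close the logarithmic gap in general, and we do not treat $p=\infty$ in Theorems 1.3 and 1.4.

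Several tools in the proofs are known. Smoothing a measure and transporting it along a vector field follows Moser [20], Ambrosio, Stra and Trevisan [1], Ledoux [18], and Borda and Cuenin [6]. The $W_\infty$ version is due in essence to Sodin and Tsirelson [21]. Band-limited majorants are used as in the large sieve. Passing to the space of lattices is Dani's correspondence [12], which was used to obtain limit laws in [13, 19]. The main steps specific to our problem are Lemmas 2.2, 2.6 and 2.7.

## 2. PROOF OF MAIN THEOREMS

We first move the problem to the standard torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, with Lebesgue measure $\lambda$. There we construct a vector field that is used in the proofs of all four theorems.

For $h\in L^1(\mathbb R^d)$, let $\mu_h$ be the image of $h(x)dx$ under $x\mapsto\Delta^{-1}C^Tx \bmod\mathbb Z^m$. Then
$$\hat\mu_h(k)=\hat h(Ck/\Delta),\qquad k\in\mathbb Z^m.$$
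For an integrable function $\Psi$ on $\mathbb R^m$ and $K>0$, put $\Psi_K(y)=\sum_{l\in\mathbb Z^m}K^m\Psi(K(y+l))$. Its Fourier coefficients are $\hat\Psi(k/K)$. Let $\mathcal W_p$ be the Wasserstein distance on $\mathbb T^m$ for the metric induced by the norm $|By|$. This metric is comparable to the standard one.

We use three elementary facts about the norms $\|\cdot\|_{p,R}$.

- They increase with $p$.
- They satisfy $\|h\|_{p,R}\le3^d\|h\|_{p,1}$ for $R\ge1$.
- A translation multiplies them by at most $2^d$. Hence convolution with an $L^1$ function is bounded, uniformly in $R$.

The first two follow from Hölder's inequality. The third follows by covering a translated cube with $2^d$ grid cubes.

**Lemma 2.1.** *Let $D'$ be the supremum of $|\mu_f(S)-\lambda(S)|$ over convex Borel sets $S\subset[0,1)^m$. Then:*

*(i) $W_p(\Delta)=\mathcal W_p(\mu_f,\lambda)$;*

*(ii) $D(\Delta)\asymp D'$;*

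*(iii) $|\hat f(Ck/\Delta)|\lesssim|k|\min(W_1(\Delta),D(\Delta))$ for all nonzero $k\in\mathbb Z^m$.*

**Proof.** The map $y\mapsto\tau(By,L)$ is injective on $\mathbb T^m$. It sends $\mu_f$ to the law of $\mathbf Z_\Delta$, and $\lambda$ to $\nu$. Any coupling of $\mu_f$ and $\lambda$ can be realized jointly with $\mathbf X$, and we may take $\mathbf U$ to be the shortest displacement. This gives (i).

The set $V=\tau(\mathbb R^N,L)$ is defined by the inequalities $|y|\le|y-l|$, $l\in L$, taken strictly when $l$ precedes $0$. So it is bounded and convex. The sets $\{y\in[0,1)^m:By-l\in V\}$, $l\in L$, partition the cube into boundedly many convex pieces, and our map is affine on each piece. Therefore images and preimages of convex sets are disjoint unions of boundedly many convex sets. This gives (ii).

The function $e^{-2\pi ik\cdot y}$ has Lipschitz constant $O(|k|)$, which gives (iii) for $W_1$. On $[0,1)^m$ the function $k\cdot y$ ranges over an interval of length at most $\sqrt m|k|$. Its distribution functions under $\mu_f$ and $\lambda$ differ by at most $D'$. Integration by parts gives (iii) for $D$. ∎

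The next lemma transfers $L^p$ estimates from the signal space to the torus. It involves no summation over frequencies, and so it applies to arbitrarily rough densities.

**Lemma 2.2.** *Let $K,R>0$ satisfy $\psi(K)\ge R\Delta$, and let $\Psi$ be a Schwartz function on $\mathbb R^m$. Then for $1\le p\le\infty$,*
$$\|\Psi_K*\mu_h\|_{L^p(\mathbb T^m)}\le c(\Psi,d)\,\|h\|_{p,R}.$$

**Proof.** Fix nonnegative Schwartz functions $\eta$ on $\mathbb R^m$ and $\beta$ on $\mathbb R^d$ that are at least $1$ on the unit cubes and whose Fourier transforms are supported in the open unit balls. The function $|\Psi|$ is bounded by a combination of integer translates of $\eta$ with summable coefficients. So it suffices to treat $\Psi=\eta$ and $h\ge0$.

Let $Q=x_Q+[0,1/R)^d$ be a grid cube and put $\beta_Q(x)=\beta(R(x-x_Q))$. The Fourier coefficients of $\eta_K*\mu_{\beta_Q}$ are $\hat\eta(k/K)\hat\beta_Q(Ck/\Delta)$. The first factor vanishes for $|k|\ge K$. The second vanishes for $0<|k|<K$, because then $|Ck|/\Delta\ge R$. Thus $\eta_K*\mu_{\beta_Q}$ is the constant $\hat\eta(0)\hat\beta(0)|Q|$.

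Consequently the kernel $H(y,x)=\eta_K(y-\Delta^{-1}C^Tx)$ satisfies
$$\int_QH(y,x)\,dx\le\hat\eta(0)\hat\beta(0)|Q|,\qquad\int_{\mathbb T^m}H(y,x)\,dy=\hat\eta(0).$$
By Schur's test, $\|\int_QH(\cdot,x)h(x)dx\|_p\lesssim|Q|^{1-1/p}\|h\|_{L^p(Q)}$. Summing over $Q$ proves the lemma. ∎

Let $n_0\ge0$ be the least integer with $2^{-n_0}\le\Theta_\infty$, and put $K_0=2^{n_0}$. If $0\le n<n_0$, then $b_n<2^{-n}$, which forces $\psi(2^n)>\Delta$. Hence
$$1/K_0\le\Theta_\infty,\qquad\psi(K_0/2)>\Delta.\tag{2.1}$$

**Lemma 2.3.** *Let $\varphi$ be a smooth, compactly supported probability density on $\mathbb R^m$. For real $h\in L^1(\mathbb R^d)$, let $v$ be the smooth vector field with $\hat v(0)=0$ and*
$$\hat v(k)=\hat\varphi(k/K_0)\,\hat h(Ck/\Delta)\,\frac{k}{2\pi i|k|^2},\qquad k\ne0.$$
*Then $\operatorname{div}v=\varphi_{K_0}*\mu_h-\int h$. With $p$ and $r$ as in Theorem 1.1,*
$$\|v\|_p\lesssim[h]_{p,\varepsilon}\,\Theta_r,$$
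*where the constant depends also on $\varphi$.*

**Proof.** The formula for the divergence is immediate. Define vector-valued Schwartz functions by
$$\hat\Psi(\xi)=\big(\chi(\xi)-\chi(2\xi)\big)\frac{\xi}{2\pi i|\xi|^2},\qquad\hat\Xi(\xi)=\big(1-\chi(\xi)\big)\hat\varphi(\xi/2)\frac{\xi}{2\pi i|\xi|^2}.$$
Since $\chi(k)=0$ for nonzero integer vectors $k$, telescoping gives
$$v=\varphi_{K_0}*\sum_{1\le n<n_0}v_n+\frac2{K_0}\,\Xi_{K_0/2}*\mu_h,\qquad v_n=2^{-n}\Psi_{2^n}*\mu_h.$$
By (2.1) and Lemma 2.2 with $R=1$, the last term of $v$ has norm $\lesssim\Theta_\infty\|h\|_{p,1}$.

Let $1\le n<n_0$ and $R=\psi(2^n)/\Delta>1$. The spectrum of $\Psi_{2^n}$ lies in $2^{n-2}\le|k|\le2^n$. There $|Ck|/\Delta\ge R$, so $\Psi_{2^n}*\mu_{P_Rh}=0$. Lemma 2.2 now gives
$$\|v_n\|_p\lesssim2^{-n}\|h-P_Rh\|_{p,R}\le[h]_{p,\varepsilon}\,b_n.$$
For $p=1$ and $p=\infty$ we add these bounds. For $1<p<\infty$ we use the Littlewood–Paley inequality for functions with spectra in dyadic annuli:
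$$\Big\|\sum v_n\Big\|_p\lesssim\Big\|\Big(\sum|v_n|^2\Big)^{1/2}\Big\|_p\le\Big(\sum\|v_n\|_p^r\Big)^{1/r}.\qquad∎$$

The following estimates are known [18, 21]. We include the short proof.

**Lemma 2.4.** *Let $\rho_0,\rho_1$ be smooth probability densities on $\mathbb T^m$ with $\rho_1-\rho_0=\operatorname{div}v$, where $v$ is smooth. Let $1\le p\le\infty$.*

*(i) If $\rho_0,\rho_1\ge\delta>0$, then $\mathcal W_p(\rho_0,\rho_1)\lesssim\delta^{-1}\|v\|_p$.*

*(ii) If $\rho_0=1$, then $\mathcal W_p(\rho_0,\rho_1)\lesssim\|v\|_p$.*

**Proof.** Put $\rho_t=(1-t)\rho_0+t\rho_1$. When both densities are positive, the continuity equation shows that the flow of $-v/\rho_t$ carries $\rho_0$ to $\rho_t$. Therefore
$$\mathcal W_p(\rho_0,\rho_1)\lesssim\int_0^1\|v/\rho_t\|_{L^p(\rho_t\,d\lambda)}\,dt.$$
This proves (i).

If $\rho_0=1$ and $p<\infty$, then $\rho_t\ge1-t$, and the integral is at most $\|v\|_p\int_0^1(1-t)^{1/p-1}dt=p\|v\|_p$. The positivity assumption is removed by replacing $\rho_1$ with $(1-\delta)\rho_1+\delta$ and letting $\delta\to0$.

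For $p=\infty$ and $v\ne0$, fix $\varphi$ as in Lemma 2.3 and let $1/K=2\|\nabla\varphi\|_1\|v\|_\infty$. Then $|\varphi_K*\rho_1-1|=|\operatorname{div}(\varphi_K*v)|\le\frac12$. So (i) gives $\mathcal W_\infty(1,\varphi_K*\rho_1)\lesssim\|v\|_\infty$. Also $\mathcal W_\infty(\varphi_K*\rho_1,\rho_1)\lesssim1/K\lesssim\|v\|_\infty$. ∎

**Proof of Theorem 1.1.** Fix $\varphi$ and take $h=f$ in Lemma 2.3. Convolution with $\varphi_{K_0}$ moves mass by $O(1/K_0)$. Lemma 2.4(ii) therefore gives
$$W_p(\Delta)\lesssim1/K_0+\|v\|_p\lesssim[f]_{p,\varepsilon}\Theta_r,$$
where we used (2.1) and $[f]_{p,\varepsilon}\ge1$.

Suppose that a coupling of $\mu_f$ and $\lambda$ moves points by at most $t$, and let $S\subset[0,1)^m$ be convex. Then $|\mu_f(S)-\lambda(S)|$ is at most the measure of the $t$-neighbourhood of $\partial S$ in $\mathbb T^m$. By convexity this measure is $O(t)$, uniformly in $S$. Lemma 2.1(ii) gives $D\lesssim W_\infty$. ∎

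The same vector field yields lower bounds.

**Lemma 2.5.** *Let $v$ be the field of Lemma 2.3 with $h=f$. If $\|v\|_4\le M_1\|v\|_2$, then $W_1(\Delta)\gtrsim M_1^{-4}\|v\|_2$.*

**Proof.** We may assume $v\ne0$. Take $Y$ with law $\mu_f$ and a displacement $U\in\mathbb R^m$ such that $Y+U$ has law $\lambda$ and $\mathbb E|U|\lesssim W_1$. The vector measure $w=\mathbb E\int_0^1U\,\delta_{Y+tU}\,dt$ has total variation $\lesssim W_1$, and $\operatorname{div}w=\mu_f-\lambda$.

Hence $v$ is obtained from $\varphi_{K_0}*w$ by applying the Fourier multiplier $kk^T/|k|^2$. This multiplier is of weak type $(1,1)$ on $\mathbb T^m$ by Calderón–Zygmund theory [10]. So $\lambda\{|v|>t\}\lesssim W_1/t$ for all $t>0$.

For $t=\frac12\|v\|_2$, the Cauchy–Schwarz inequality gives $\frac34\|v\|_2^2\le\|v\|_4^2\,\lambda\{|v|>t\}^{1/2}$. Combining the two estimates proves the lemma. ∎

**Proof of Theorem 1.2.** Let $k_n$ attain the minimum in $\psi(2^n)$, and put
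$$\xi_n=Ck_n/\Delta,\qquad a_0=\varepsilon(|\xi_0|),\qquad a_n=\varepsilon(|\xi_n|)-\varepsilon(|\xi_{n-1}|)\ge0.$$
If $a_n\ne0$, then $2^{n-1}<|k_n|\le2^n$, so these vectors $k_n$ are distinct even up to sign. Since $|\xi_n|$ is nonincreasing, telescoping gives
$$\sum_{n:\,|\xi_n|\ge R}a_n\le\varepsilon(R)\qquad(R\ge0).\tag{2.2}$$
Also $b_n=\sum_{j\le n}2^{j-n}\cdot2^{-j}a_j$. By Young's inequality, for every integer $n_1$,
$$\Theta_r\le2\,\|(2^{-n}a_n)_{0\le n\le n_1}\|_{\ell^r}+\|(2^{-n})_{n>n_1}\|_{\ell^r}.\tag{2.3}$$
For $n_1=n_0$ and $r\in\{2,\infty\}$, the last term is at most $\Theta_r/\sqrt3$. Thus
$$\Theta_r\le5\,\|(2^{-n}a_n)_{0\le n\le n_0}\|_{\ell^r},\qquad r\in\{2,\infty\}.\tag{2.4}$$

(a) We use only that $[f]_{4,\varepsilon}<\infty$ and that $|\hat f(\xi_n)|\ge ca_n$ for $n\le n_0$. The bound for $D$ follows from Lemma 2.1(iii) and (2.4).

For $W_1$, choose $\varphi$ even and supported in $|y|\le\frac1{10}$, so that $\hat\varphi\ge\frac12$ on the unit ball. Parseval's identity and (2.4) give
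$$\|v\|_2^2\gtrsim\sum_{n\le n_0}4^{-n}a_n^2\gtrsim\Theta_2^2.$$
Lemma 2.3 gives $\|v\|_4\lesssim\Theta_2$. Now apply Lemma 2.5.

(b) Fix a Schwartz probability density $f_0$ such that $\hat f_0$ is nonnegative and supported in $|\xi|\le\frac12$. For real numbers $c_n$ with $|c_n|\le a_n$, consider
$$g(x)=f_0(x)\Big(1+\sum_{n\le n_0}c_n\cos2\pi\xi_n\cdot x\Big).\tag{2.5}$$
By (2.2), $0\le g\le2f_0$.

For $R\ge1$, each function $f_0(x)\cos2\pi\xi_n\cdot x$ and its image under $P_R$ have norm $\|\cdot\|_{\infty,R}\lesssim1$. For $R\ge2$, the operator $P_R$ fixes $f_0$ and all terms with $|\xi_n|\le R/4$. So (2.2) gives
$$\|g-P_Rg\|_{\infty,R}\lesssim\varepsilon(R/4)\le\kappa^{-2}\varepsilon(R).$$
The same bound is trivial for $1\le R<2$. Hence $[g]_{\infty,\varepsilon}\le M(d,\kappa)$.

Take $c_n=a_n$. As $\hat f_0\ge0$, we have $1\le\int g\le2$. The density $f=g/\int g$ satisfies $\hat f(\xi_n)\ge a_n/4$ for $n\le n_0$, and the proof of (a) applies.

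(c) By (b) we may assume $\Theta_1>16\Theta_\infty$. Then (2.3) with $n_1=n_0-3$ gives
$$\Theta_1\le4\sum_{n\le n_0-3}2^{-n}a_n.$$
In (2.5) take $c_n=\pm a_n$ for $n\le n_0-3$, and $c_n=0$ otherwise. Put $u(y)=\sum c_n\cos2\pi k_n\cdot y$.

By (2.1), $\hat f_0(Ck/\Delta)=0$ for $0<|k|\le K_0/2$. So $\mu_g$ and $1+u$ have the same Fourier coefficients for $|k|\le K_0/4$. In particular, $f=g$ is a probability density. Moreover $u=\Psi_{K_0/4}*(\mu_f-\lambda)$, where $\hat\Psi=\chi$. Every translate of a convex set $S$ of diameter less than $1$ splits, modulo $\mathbb Z^m$, into at most $2^m$ convex subsets of the cube. Therefore $|\int_Su|\lesssim D(\Delta)$ for such $S$.

Let the unit vector $e$ span $\ker C$. The projections of the $k_n$ onto $e^\perp$ are bounded in terms of $G$, because $|Ck_n|\le\psi(1)$. For $0<t<\frac12$, let $S_t$ be the cylinder centred at $0$ with axis $e$, length $t$ and radius $\delta\le\frac14$. If $\delta$ is small enough in terms of $G$, then
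$$\Big|\int_{S_t}\cos2\pi k_n\cdot y\,dy\Big|\gtrsim\Big|\frac{\sin(\pi t\,k_n\cdot e)}{\pi\,k_n\cdot e}\Big|.$$
The mean of the right side over $t$ is $\gtrsim(1+|k_n\cdot e|)^{-1}\gtrsim2^{-n}$. Choosing first $t$ and then the signs of the $c_n$, we obtain
$$\int_{S_t}u\gtrsim\sum_{n\le n_0-3}2^{-n}a_n\gtrsim\Theta_1.\qquad∎$$

To find the leading term, we need to change the density slightly without changing the constant in front of the rate. We write $W_p(f)$ for $W_p(\Delta)$ when the density is to be indicated.

**Lemma 2.6.** *Let $1\le p<\infty$ and $0<\delta<1$. For any two probability densities $f$ and $f'$,*
$$(1-\delta^{1/p})\,W_p(f)\le W_p(f')+\big(c\,\delta+c_\delta\,[f-f']_{p,\varepsilon}\big)\Theta_1.$$
*Here $c$ depends only on $B$, and $c_\delta$ only on $d,p,B,\delta$.*

**Proof.** Choose $\varphi$ supported in $|y|\le\delta$, and put $\rho=\varphi_{K_0}*\mu_f$ and $\rho'=\varphi_{K_0}*\mu_{f'}$. Then
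$$W_p(f)\le\mathcal W_p(\rho,1)+c\,\delta\,\Theta_1,\qquad\mathcal W_p(\rho',1)\le W_p(f').$$
Let $\tilde\rho=(1-\delta)\rho+\delta$ and $\tilde\rho'=(1-\delta)\rho'+\delta$. Convexity of $\mathcal W_p^p$ gives
$$\mathcal W_p(\rho,\tilde\rho)\le\delta^{1/p}\,\mathcal W_p(\rho,1),\qquad\mathcal W_p(\tilde\rho',1)\le\mathcal W_p(\rho',1).$$
Lemma 2.3 with $h=f-f'$ and Lemma 2.4(i) give $\mathcal W_p(\tilde\rho,\tilde\rho')\le c_\delta[f-f']_{p,\varepsilon}\Theta_1$. By the triangle inequality,
$$(1-\delta^{1/p})\,\mathcal W_p(\rho,1)\le W_p(f')+c_\delta[f-f']_{p,\varepsilon}\Theta_1,$$
and the lemma follows. ∎

In the next lemma the frame is allowed to vary. Convergence of lattices $\Gamma_i\to\Gamma$ means that $\Gamma_i=g_i\Gamma$ for some matrices $g_i\to I$.

**Lemma 2.7.** *Assume (1.4), and fix $t\in(\gamma,s)$. Let $G_i$ be matrices of rank $d<m$, all with the same $E$ and $B$, whose singular values are bounded away from zero. Let $\Delta_i\to0$. Denote by $\Gamma_i$, $W^{(i)}$ and $\Theta^{(i)}$ the values of $\Gamma_\Delta$, $W_p$ and $\Theta_1$ for $(G_i,\Delta_i)$ and the gauge $\min(1,R^{-t})$. If $\Gamma_i\to\Gamma$ and $\Theta^{(i)}=O(\Delta_i^\gamma)$, then*
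$$\lim_{i\to\infty}\Delta_i^{-\gamma}W^{(i)}=\Phi_p(\Gamma)\in(0,\infty).$$

**Proof.** *Lower bound.* By Theorem 1.1, $\Delta_i^{-\gamma}W^{(i)}$ is bounded. Pass to a subsequence along which it tends to its lower limit $\ell$. Choose admissible dithers with $\Delta_i^{-\gamma}\|\mathbf U_i\|_p\to\ell$, and decompose them orthogonally:
$$\mathbf U_i=\Delta_i^{-1}G_i^T\mathbf V_i+\Delta_i^\gamma J_i\mathbf Y_i.$$
Then $\|\mathbf V_i\|_p\to0$ and $\limsup\|\mathbf Y_i\|_p\le\ell$. The vector $(\mathbf X+\mathbf V_i,\mathbf Y_i)$ is uniform modulo $\Gamma_i$. Equivalently, the Fourier transform of its law vanishes at the nonzero points of the dual lattice $\Gamma_i^*$.

By tightness, a subsequence converges in distribution to some $(\mathbf X,\mathbf Y)$. The Fourier transforms converge locally uniformly, so $(\mathbf X,\mathbf Y)$ is uniform modulo $\Gamma$. By Fatou's lemma, $\Phi_p(\Gamma)\le\|\mathbf Y\|_p\le\ell<\infty$.

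The same compactness argument shows that $\Phi_p$ is lower semicontinuous and that its infimum is attained when finite. The law of $(\mathbf X,0)$ modulo $\Gamma$ is singular, so $\Phi_p(\Gamma)>0$.

*Upper bound.* Let $(\mathbf X,\mathbf Y)$ attain $\Phi_p(\Gamma)$, and put $(\mathbf X_i,\mathbf Y_i)=g_i(\mathbf X,\mathbf Y)$. This vector is uniform modulo $\Gamma_i$. It tends to $(\mathbf X,\mathbf Y)$ in $L^p$, because $\mathbb E|\mathbf X|^p<\infty$.

Let $\mathbf N$ be an independent vector in $\mathbb R^d$ with a smooth density $\vartheta$ supported in $|x|\le a$. Let $f_i$ be the density of $\mathbf X_i+\mathbf N$. The vector $(\mathbf X_i+\mathbf N,\mathbf Y_i)$ is still uniform modulo $\Gamma_i$. So $\Delta_i^\gamma J_i\mathbf Y_i$ is an admissible dither for the signal $\mathbf X_i+\mathbf N$, and
$$\limsup_{i\to\infty}\Delta_i^{-\gamma}W_p(f_i)\le\Phi_p(\Gamma).\tag{2.6}$$

We now compare $f_i$ with $f$. For $0<|z|\le1$, the functions $(\vartheta(\cdot-z)-\vartheta)/|z|$ form a bounded set in the Schwartz space. Translations are uniformly bounded in the norm $[\cdot]_{p,t}$. By Minkowski's inequality,
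$$[f_i-f*\vartheta]_{p,t}\le c(\vartheta)\,\mathbb E\min(|\mathbf X_i-\mathbf X|,1)\longrightarrow0.$$
For $h=f-f*\vartheta$ and any $R_0\ge1$, treating $R\le R_0$ and $R>R_0$ separately gives
$$[h]_{p,t}\lesssim R_0^t\,\|h\|_{p,1}+R_0^{t-s}\,[f]_{p,s}.$$
Since $p<\infty$, translation is continuous in $\|\cdot\|_{p,1}$. Hence $\|h\|_{p,1}\to0$, and so $[h]_{p,t}\to0$, as $a\to0$.

Apply Lemma 2.6 with $f'=f_i$ and divide by $\Delta_i^\gamma$. Let first $i\to\infty$, using (2.6), then $a\to0$, and finally $\delta\to0$. This gives $\limsup\Delta_i^{-\gamma}W^{(i)}\le\Phi_p(\Gamma)$. ∎

**Proof of Theorem 1.3.** Put $\tilde B=B(B^TB)^{-1}$. The dual lattice of $\Gamma_\Delta$ consists of the vectors
$$\big(Ck/\Delta,\ \Delta^\gamma J^T\tilde Bk\big),\qquad k\in\mathbb Z^m.$$
Suppose that such a vector has length $\delta>0$ and that $\Delta\le1$. Then $|Ck|\le\delta\Delta$ and $|k|\lesssim\delta\Delta^{-\gamma}$, so $|k|^{1/\gamma}\psi(|k|)\lesssim\delta^{1+1/\gamma}$. Thus $\delta$ is bounded below. Mahler's criterion shows that the dual lattices, and hence the $\Gamma_\Delta$, form a relatively compact family.

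For smoothness $t\in(\gamma,s)$, the bound $\psi(K)\gtrsim K^{-1/\gamma}$ gives $\Theta_1\lesssim\Delta^\gamma$, as in (1.3). Lemma 2.7 yields the limit formula, and shows that the limit is finite and positive.

Finally, let $\Gamma^{(j)}\to\Gamma$ be limit lattices. Choose $\Delta_j<1/j$ so that $\Gamma_{\Delta_j}$ is within $1/j$ of $\Gamma^{(j)}$, and $\Delta_j^{-\gamma}W_p(\Delta_j)$ is within $1/j$ of $\Phi_p(\Gamma^{(j)})$. The limit formula then gives $\Phi_p(\Gamma^{(j)})\to\Phi_p(\Gamma)$. ∎

**Proof of Theorem 1.4.** Let $O$ be Haar distributed in $\mathrm{SO}(N)$. We take $G$ to be its first $d$ rows and $J^T$ the remaining rows. Almost surely $m=N$, and
$$\Gamma_\Delta=\operatorname{diag}(\Delta I_d,\Delta^{-\gamma}I_{N-d})\,OL.$$
We use the following case of the theorem of Eskin and McMullen [15, Theorem 1.2]: if $L$ has covolume one and $g\to\infty$ in $\mathrm{SL}_N(\mathbb R)$, then the law of $gOL$ converges weakly to the invariant probability measure. So $\Gamma_\Delta\to\Gamma$ in distribution.

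Fix the smoothness $t\in(\gamma,s)$. We claim that $H_\Delta=\Delta^{-\gamma}\Theta_1(\Delta)$ is tight for $\Delta\le1$. For a unit vector $e$ we have $\operatorname{Prob}(|Ge|\le a)\lesssim a^d$. Since $Ck=G(A^T)^{-1}k$, it follows that
$$\operatorname{Prob}(\psi(K)\le a)\lesssim\sum_{0<|k|\le K}(a/|k|)^d\lesssim a^dK^{N-d}.$$
Put $x_n=2^n\Delta^\gamma$, and choose $\alpha>0$ with $t/\gamma-1-\alpha t>0$. For $0<\delta<1$, outside an event of probability $O(\delta^d)$ we have
$$\psi(2^n)>\delta\,2^{-n/\gamma}x_n^{\alpha}\qquad\text{for all }n\text{ with }x_n\le1.$$
When these inequalities hold,
$$H_\Delta\le\delta^{-t}\sum_{x_n\le1}x_n^{\,t/\gamma-1-\alpha t}+\sum_{x_n>1}x_n^{-1}\lesssim\delta^{-t}.$$
This proves the claim.

Every sequence $\Delta_i\to0$ therefore has a subsequence along which $(\Gamma_{\Delta_i},H_{\Delta_i})$ converges in distribution. By Skorokhod's theorem we may realize these pairs so that they converge almost surely. To each pair we attach a matrix $O_i$ drawn from the conditional law of $O$ given that pair.

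Lemma 2.7 then applies almost surely, and gives $\Delta_i^{-\gamma}W_p(\Delta_i)\to\Phi_p(\Gamma)\in(0,\infty)$. The law of the limit is the same for all subsequences. This proves convergence in distribution.

It remains to show that the limit is unbounded. If $(\mathbf X,\mathbf Y)$ is uniform modulo $\Gamma$ and $(\xi,\zeta)\in\Gamma^*\setminus\{0\}$, then $\mathbb E\,e^{-2\pi i(\xi\cdot\mathbf X+\zeta\cdot\mathbf Y)}=0$. Hence $|\hat f(\xi)|\le2\pi|\zeta|\,\|\mathbf Y\|_p$. So $\Phi_p(\Gamma)$ is large whenever $\Gamma^*$ has a short nonzero vector. For every length threshold, such lattices form a set of positive measure. ∎

**Example.** We compute the rate for the harmonic frames considered in [8]. Let $L=\mathbb Z^N$, $N>d\ge2$ and $\omega=e^{2\pi i/N}$. Let $I=\{\pm1,\dots,\pm\lfloor d/2\rfloor\}$, with $0$ adjoined when $d$ is odd. Identify $k\in\mathbb R^N$ with the polynomial $k(z)=\sum_{j=0}^{N-1}k_jz^j$. For the harmonic frame, $|Gk|^2$ is a constant multiple of $\sum_{j\in I}|k(\omega^j)|^2$.

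For $n\mid N$, let $d_n$ be the number of $j\in I$ for which $\omega^j$ has order $n$. A rational polynomial that vanishes at one primitive $n$-th root of unity vanishes at all of them. So $E$ is spanned by the Fourier modes whose order $n$ has $d_n>0$, and
$$m=\sum_{n:\,d_n>0}\phi(n),$$
where $\phi$ is Euler's function. (The value stated without proof at the end of [8] is smaller by one.) Suppose that $m>d$. We claim that
$$\psi(K)\asymp K^{-1/\sigma},\qquad\frac1\sigma=\max_{n:\,d_n>0}\frac{\phi(n)-d_n}{d_n}.$$

We have $C=G\tilde B$, and the lattice $\tilde B\mathbb Z^m$ is commensurable with $\mathbb Z^N\cap E$. So it suffices to estimate $|Gk|$ for nonzero $k\in\mathbb Z^N\cap E$. For some $n$ with $d_n>0$, the values of such a $k$ at the primitive $n$-th roots of unity are nonzero. Their product is an integer, so
$$1\lesssim|Gk|^{d_n}|k|^{\phi(n)-d_n}.$$
This gives the lower bound for $\psi$. Conversely, the modes of order $n$ span a rational subspace of dimension $\phi(n)$, on which $G$ has rank $d_n$. The pigeonhole principle in this subspace gives $\psi(K)\lesssim K^{-(\phi(n)-d_n)/d_n}$. The claim follows.

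By Theorem 1.1, (1.3) and Remark 2, every signal with $[f]_{\infty,s}<\infty$ for some $s>\sigma$ satisfies
$$W_p(\Delta)\asymp D(\Delta)\asymp\Delta^\sigma\qquad(1\le p\le\infty,\ \Delta\to0).$$
This includes all nondegenerate Gaussian signals. Three cases are as follows.

| Frame | $m$ | $\sigma$ |
|---|---|---|
| $d=2$, $N\notin\{3,4,6\}$ | $\phi(N)$ | $2/(\phi(N)-2)$ |
| $d$ even, $N>d+1$ prime | $N-1$ | $d/(N-1-d)$ |
| $d\ge3$ odd, $N>d$ prime | $N$ | $(d-1)/(N-d)$ |

In the first two rows $\sigma=\gamma$, and Theorem 1.3 applies. In the last row the asymptotic White Noise Hypothesis holds, but it is approached more slowly than for a typical Parseval frame, where the exponent is $d/(N-d)$.

Finally, take $d=2$ and $N=5$, so that $m=4$ and $\gamma=1$. Multiplication by $(z^2+z^3)^2$ modulo $z^5-1$ maps $L\cap E$ into itself. It acts as the scalar $\theta=(3+\sqrt5)/2$ on the range of $G^T$, and as $1/\theta$ on the orthogonal complement in $E$. Its determinant on $E$ is one, so it is an automorphism of $L\cap E$, and $\Gamma_{\theta\Delta}=\Gamma_\Delta$. For every signal satisfying (1.4), Theorem 1.3 gives
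$$W_p(\Delta)=\Delta\big(\Phi_p(\Gamma_\Delta)+o(1)\big),$$
where $\Phi_p(\Gamma_\Delta)$ is a positive, continuous, periodic function of $\log\Delta$.
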